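# Dynamic integral quadratic constraints for arbitrarily fast parameters: a construction and its sharp limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peak-to-peak analysis with integral quadratic constraints (IQCs) uses dynamic filters for constant parameters, but only static multipliers for arbitrarily fast ones. We determine how much this choice can cost, measured by the largest uncertainty radius for which the analysis returns a finite gain bound. We construct dynamic $\rho$-hard IQCs for arbitrarily fast parameters which, like the usual multipliers, are concave in the output of the uncertainty. For independent parameters they enlarge the radius on suitable plants by factors arbitrarily close to $\pi/2$, and no concave IQC gains more on any plant. The best factor for concave IQCs has order $\sqrt n$ for one $n$-fold repeated parameter, and order $n/\log n$ for the worst centrally symmetric polytope of $n$ parameters. A filter that stores two samples suffices for these gains. On suitable plants, it achieves them even against all pointwise IQCs, concave or not, of any prescribed filter order.

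## 1. Introduction

Schwenkel et al. (2022) bound the robust peak-to-peak gain of a discrete-time system by linear matrix inequalities (LMIs) built from $\rho$-hard IQCs with a terminal cost. For time-invariant parameters, their dynamic IQCs improve earlier bounds. For time-varying parameters, they use static pointwise IQCs and recover the tests of Rieber et al. (2008) and Ji et al. (2007). The IQC libraries of Megretski and Rantzer (1997) and Veenman et al. (2016) likewise offer static multipliers when no rate bound is known. This seems natural, since past values of such a parameter say nothing about its next value.

We ask whether $\rho$-hard IQCs nevertheless improve on pointwise ones for these parameters, and by how much. All parametric IQCs of Schwenkel et al. (2022) are concave in the output of the uncertainty. This property justifies their vertex tests and corresponds to the sign condition on positive-negative multipliers (Seiler, 2015; Scherer and Veenman, 2018). For concave IQCs, Table 1 gives the answer.

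| Uncertainty with $n$ channels | Lower bound | Upper bound |
|---|---|---|
| independent parameters, or one full block | $\pi/2$ | $\pi/2$ |
| one repeated parameter | $\sqrt n/5$ | $\pi\sqrt{n/2}$ |
| worst centrally symmetric polytope | $n/(11\lceil\ln n\rceil)$ | $14n/\ln(2n)$ |

*Table 1. Supremum over plants of the factor by which concave $\rho$-hard IQCs enlarge the radius certified by static multipliers. The last two lower bounds are for even $n$.*

The table remains valid if static multipliers are replaced by all pointwise IQCs of filter order at most $\nu$, for any fixed $\nu$. For a scalar parameter we give a new IQC in closed form. We also show that the construction improves the circle criterion for every scalar loop with a unique peak frequency, unless that criterion is already exact.

*Related work.* The $\rho$-hard IQCs are due to Lessard et al. (2016), and terminal costs to Scherer and Veenman (2018). Pointwise IQCs underlie the reachability analysis of Abou Jaoude et al. (2021). Schwenkel et al. (2025) refine the peak-to-peak LMIs and add synthesis. Heath et al. (2020) give dynamic multipliers for time-varying nonlinearities with monotone bounds.

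It has long been known that non-quadratic or path-dependent Lyapunov functions can beat the circle criterion (Power and Tsoi, 1973; Molchanov and Pyatnitskiy, 1989; Lee and Dullerud, 2006). Those methods search for a function on the state space of the given plant, and our upper bounds do not apply to them. We use a non-quadratic function only to derive a quadratic constraint, which then holds independently of the plant. That function is the corrector from classical averaging.

Our upper bounds adapt the Gaussian argument behind the matrix cube theorems of Ben-Tal and Nemirovski (2002) and Ben-Tal et al. (2003), from which the first two upper constants in Table 1 originate. The order $n/\log n$ also occurs in the related problem of steering by projective measurements (Wiseman et al., 2007). We are not aware of earlier work that determines the gain available from concave dynamic IQCs, or that separates them from pointwise IQCs by these factors.

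*Outline.* Section 2 defines the margins to be compared, and Section 3 proves the upper bounds. Section 4 constructs the new IQCs. Section 5 proves the lower bounds, and Section 6 gives an example.

*Notation.* We write $|\cdot|$ for the Euclidean norm. The symbol $\|\cdot\|$ denotes the $\ell_2$-norm of a signal or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. The unit vectors are $e_i$, and $\operatorname{sym}S=(S+S^\top)/2$. Symmetric matrices are identified with their quadratic forms. A subscript $+$ denotes the successor state. All Gaussian vectors are centered.

## 2. Setup

Consider the plant $G$ and the uncertainty
$$
\begin{aligned}
x_{k+1}&=Ax_k+Bp_k+B_ww_k,\\
q_k&=Cx_k+Dp_k+D_ww_k,\qquad p_k=\Delta_kq_k,\quad \Delta_k\in r\mathcal D,
\end{aligned}\tag{1}
$$
where $A$ is Schur stable, $p_k,q_k\in\mathbb R^n$, and $r>0$. The set $\mathcal D=-\mathcal D\subset\mathbb R^{n\times n}$ is compact and convex, and the sequence $(\Delta_k)$ is otherwise arbitrary. Our main cases are
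$$
\begin{aligned}
\mathcal D_{\rm box}&=\{\operatorname{diag}(\delta):\max_i|\delta_i|\le1\},&
\mathcal D_{\rm ball}&=\{\Delta:\|\Delta\|\le1\},\\
\mathcal D_{\rm rep}&=\{\delta I:|\delta|\le1\},&
\mathcal D_{\rm cross}&=\{\operatorname{diag}(\delta):\textstyle\sum_i|\delta_i|\le1\}.
\end{aligned}
$$
We put
$$h(y,q)=\max_{\Delta\in\mathcal D}y^\top\Delta q\ \ge 0.$$
The performance output is $z=(x,p)$. A finite peak-to-peak bound for it gives one for every linear function of $(x,p,w)$.

**Definition 1.** Let $\Psi$ be a stable linear filter with input $(q,p)$, state $\psi$, initial state $\psi_0=0$, and output $s$. For $\rho\in(0,1)$ and symmetric $M,X$, put
$$
\mathcal I_t(q,p)=\sum_{k=0}^t\rho^{t-k}s_k^\top Ms_k+\psi_{t+1}^\top X\psi_{t+1}.\tag{2}
$$
These data define a *$\rho$-hard IQC* on $r\mathcal D$ if $\mathcal I_t(q,p)\ge0$ for all $t$ and $q$ whenever $p_k=\Delta_kq_k$ with $\Delta_k\in r\mathcal D$. The IQC is

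- *pointwise* if $X=0$ and $s_k^\top Ms_k\ge0$ for all such signals and all $k$;
- *concave* if $\mathcal I_t(0,p)\le0$ for all $t$ and $p$, that is, if each $\mathcal I_t(q,\cdot)$ is concave.

We denote by $\mathbf M_r$ the cone of *static multipliers*. These are the quadratic forms $M(q,p)$ with $M(0,p)\le0$ and $M(q,\Delta q)\ge0$ for all $\Delta\in r\mathcal D$. For polytopes, this is the class used by Schwenkel et al. (2022, Section 4).

Let $\chi=(\psi,x)$. The test of Schwenkel et al. (2022, Section 3) guarantees a peak-to-peak gain of at most $\gamma>0$ if there are $P=P^\top$ and $\mu\in[0,\gamma]$ such that, for all $(\chi,p,w)$,
$$
\chi_+^\top P\chi_+-\rho\chi^\top P\chi+s^\top Ms\le\mu|w|^2,\tag{3a}
$$
$$
\psi_+^\top X\psi_+-\rho\chi^\top P\chi+s^\top M_2s+\frac{\rho|z|^2}{\gamma(1-\rho)}\le\frac{\rho(\gamma-\mu)}{1-\rho}|w|^2.\tag{3b}
$$
For a $\rho$-hard IQC, $M_2=M$. In the pointwise test, $M_2$ may be a second pointwise multiplier. Along any trajectory of $G$ with $w=0$ and $\psi_0=0$, summation gives
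$$
\frac{\rho|z_t|^2}{\gamma(1-\rho)}+\mathcal I_t(q,p)\le\rho^{t+1}\chi_0^\top P\chi_0,\tag{4}
$$
with $M_2$ in the summand $k=t$ of (2).

**Definition 2.** A class of IQCs *certifies* $r$ if (3) is feasible, for some $\rho\in(0,1)$, with members of the class that hold on $r\mathcal D$. Its *margin* is the supremum of the certified radii. We consider the margins

- $r_{\rm stat}$ of the static multipliers;
- $r_{\rm pw}^\nu$ of all pointwise IQCs, concave or not, with $\dim\psi\le\nu$;
- $r_{\rm cc}$ of all concave $\rho$-hard IQCs;
- $r_{\rm short}$ of the concave $\rho$-hard IQCs with $\psi_k=(q_{k-1},q_{k-2})$.

Every radius below a certified one is certified. Moreover, $r_{\rm stat}\le r_{\rm pw}^\nu$ and $r_{\rm short}\le r_{\rm cc}$. The following standard argument will be used to verify (3).

**Lemma 3.** *Let $(\rho,\Psi,M(\rho),X)$ define a $\rho$-hard IQC on $r\mathcal D$ for every $\rho\in(0,1)$, with $M(\cdot)$ continuous on $(0,1]$. These IQCs certify $r$ if*

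*(a) $s^\top M(1)s+\psi_+^\top X\psi_+-\psi^\top X\psi\ge0$ for all $(\psi,q)$ when $p=0$;*

*(b) there is $\varepsilon>0$ such that $\sum_ks_k^\top M(1)s_k\le-\varepsilon\|p\|^2$ along $G$ for all $p\in\ell_2$, with $w=0$ and $\chi_0=0$.*

*Proof.* By (b) and the strict Kalman–Yakubovich–Popov lemma (Rantzer, 1996), there is $P$ for which the left side of (3a), at $\rho=1$ and $w=0$, is negative definite in $(\chi,p)$. Set $p=0$ and subtract (a). This gives a strict Lyapunov inequality for $P-\operatorname{diag}(X,0)$, which is therefore positive definite.

For $\rho$ near one and large $\mu$, the left side of (3a) is at most $\mu|w|^2-\varepsilon'|z|^2$ with some $\varepsilon'>0$. Since $\psi_+^\top X\psi_+\le\chi_+^\top P\chi_+$, inequality (3b) holds for large $\gamma$. ∎

**Remark 4.** For $\mathcal D_{\rm ball}$, we have $r_{\rm stat}=1/\|G_{qp}\|_\infty$, where $G_{qp}$ is the transfer function from $p$ to $q$. Indeed, the S-lemma reduces $\mathbf M_r$ to the multipliers $\lambda(r^2|q|^2-|p|^2)$, $\lambda\ge0$. Lemma 3 applies if $r\|G_{qp}\|_\infty<1$. Otherwise, a steady-state sinusoid at the peak frequency with uniformly random phase violates the expectation of (4). For $n=1$ this is the circle criterion.

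## 3. Limits of robust analysis with concave IQCs

We first bound the gain from all concave IQCs by a constant that depends only on $\mathcal D$. Throughout this section, $g$ is a standard Gaussian vector in $\mathbb R^d$.

**Theorem 5.** *Suppose that, for all $d$ and all $Y,Q\in\mathbb R^{n\times d}$, there is a symmetric $W$ with*
$$
v^\top Wv\ge h(Yv,Qv)\quad\forall v\in\mathbb R^d,\qquad \operatorname{tr}W\le K\,\mathbb E\,h(Yg,Qg).\tag{5}
$$
*Then $r_{\rm cc}\le K\,r_{\rm stat}$ for every plant (1).*

*Proof.* Let a concave IQC certify $Kr$, and set $w=0$. We claim that
$$
x_+^\top P_0x_+-x^\top P_0x+M(q,p)\tag{6}
$$
is negative definite in $(x,p)$ for some $P_0\succeq0$ and $M\in\mathbf M_r$. Lemma 3 then shows that static multipliers certify $r$. Suppose that the claim is false.

*Step 1: a non-decaying Gaussian trajectory.* Separate the convex cone of the forms (6) from the negative definite forms. This gives a nonzero covariance matrix $Z$ of $(x,p)$ with
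$$
[A\ \ B]\,Z\,[A\ \ B]^\top\succeq Z_{xx},\qquad \mathbb E\,M(q,p)\ge0\quad\forall M\in\mathbf M_r .
$$
Let $x_0$ be Gaussian with covariance $Z_{xx}$. Given $\operatorname{cov}x_k\succeq Z_{xx}$, choose $p_k$ as a linear function of $x_k$ plus independent Gaussian noise such that
$$
\operatorname{cov}(x_k,p_k)=Z+\operatorname{diag}(\operatorname{cov}x_k-Z_{xx},\,0).
$$
Then $\operatorname{cov}x_{k+1}\succeq Z_{xx}$, so the construction continues. Since $M(q,0)\ge0$, the trajectory satisfies $\mathbb E\,M(q_k,p_k)\ge0$ for all $M\in\mathbf M_r$ and all $k$. It also satisfies $\mathbb E|z_k|^2\ge\operatorname{tr}Z>0$.

*Step 2: a correlation bound.* We show that every $y$ that is jointly Gaussian with $(q_k,p_k)$ satisfies
$$
Kr\,\mathbb E\,h(y,q_k)+\mathbb E\,y^\top p_k\ge0.\tag{7}
$$
Represent $(y,q_k,p_k)$ as a linear function of $g$, with $y=Yg$ and $q_k=Qg$. Take $W\succeq0$ from (5). For $\varepsilon>0$, define the quadratic form
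$$
M_\varepsilon(q,p)=\min_v\big[r\,v^\top Wv+\varepsilon|v|^2+c_\varepsilon|q-Qv|^2+(Yv)^\top p\big].
$$
The choice $v=0$ gives $M_\varepsilon(0,p)\le0$. For large $c_\varepsilon$ and all $\Delta\in r\mathcal D$,
$$
(Yv)^\top\Delta q=(Yv)^\top\Delta Qv+(Yv)^\top\Delta(q-Qv)\ge-r\,v^\top Wv-\varepsilon|v|^2-c_\varepsilon|q-Qv|^2 .
$$
Hence $M_\varepsilon\in\mathbf M_r$. The choice $v=g$ yields
$$0\le\mathbb E\,M_\varepsilon(q_k,p_k)\le r\operatorname{tr}W+\varepsilon d+\mathbb E\,y^\top p_k.$$
Letting $\varepsilon\to0$ proves (7).

*Step 3: the IQC holds in expectation.* Fix $t$, and let $(y_0,\dots,y_t)$ be the gradient of $\mathcal I_t(q,\cdot)$ at $p$. It is linear in $(q,p)$, so it is jointly Gaussian with the trajectory.

For each realization, choose $\Delta_k\in Kr\mathcal D$ such that $p_k'=\Delta_kq_k$ satisfies $y_k^\top p_k'=-Kr\,h(y_k,q_k)$. This choice need not be causal, because the IQC holds for every sequence $(\Delta_k)$. Concavity gives
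$$
0\le\mathcal I_t(q,p')\le\mathcal I_t(q,p)-\sum_{k=0}^t\big(Kr\,h(y_k,q_k)+y_k^\top p_k\big).
$$
By (7), $\mathbb E\,\mathcal I_t(q,p)\ge0$ for all $t$. Now (4) implies $\mathbb E|z_t|^2\to0$, which contradicts Step 1. ∎

**Theorem 6.** *Condition (5) holds with*

*(i) $K=\pi/2$ for $\mathcal D_{\rm box}$ and $\mathcal D_{\rm ball}$;*

*(ii) $K=\pi\sqrt{n/2}$ for $\mathcal D_{\rm rep}$;*

*(iii) $K=14n/\ln(2n)$ for every $\mathcal D$.*

*Proof.* (i) Write $y=Yg$ and $q=Qg$. For the ball, $h(y,q)=|y||q|$. If $Y$ or $Q$ vanishes, take $W=0$. Otherwise take
$$W=\tfrac12(\alpha Y^\top Y+\alpha^{-1}Q^\top Q),\qquad \alpha=\|Q\|_F/\|Y\|_F,$$
which has trace $\|Y\|_F\|Q\|_F$. The product of two standard Gaussians with correlation $\kappa$ has absolute mean $\frac2\pi(\sqrt{1-\kappa^2}+\kappa\arcsin\kappa)\ge\frac2\pi$. Jensen's inequality therefore gives
$$
\mathbb E|y||q|=\mathbb E\|yq^\top\|_F\ge\big\|(\mathbb E|y_iq_j|)_{ij}\big\|_F\ge\tfrac2\pi\|Y\|_F\|Q\|_F .
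$$
For the box, $h(y,q)=\sum_i|y_i||q_i|$, and we add the scalar estimates.

(ii) Here $h(Yg,Qg)=|g^\top Sg|$, where $S=\operatorname{sym}(Y^\top Q)$ has rank at most $2n$. Take $W=(S^2)^{1/2}$. Ben-Tal and Nemirovski (2002) show that $\operatorname{tr}(S^2)^{1/2}\le\frac\pi2\sqrt{\operatorname{rank}S}\;\mathbb E|g^\top Sg|$ for every symmetric $S$.

(iii) After rotating $g$ and discarding or adding unused coordinates, we may assume $d=2n$. Put
$$\mathcal S=\{\operatorname{sym}(Y^\top\Delta Q):\Delta\in\mathcal D\},\qquad \bar h(g)=\max_{S\in\mathcal S}|g^\top Sg|=h(Yg,Qg).$$

We first compare the moments of $\bar h$. Let $m(g)=\max_{S\in\mathcal S}|Sg|$, and let $g'$ be an independent copy of $g$. Polarization with $(g\pm g')/\sqrt2$ gives
$$\sqrt{2/\pi}\;\mathbb Em\le\mathbb E\max_{S\in\mathcal S}|g'^\top Sg|\le\mathbb E\bar h.$$
The function $m$ is Lipschitz with constant $\max_S\|S\|\le\sqrt{\pi/2}\,\mathbb Em$, and $|\nabla\bar h|\le2m$ almost everywhere. Two applications of the Gaussian Poincaré inequality $\operatorname{Var}f\le\mathbb E|\nabla f|^2$ yield
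$$
\mathbb E\bar h^2\le(\mathbb E\bar h)^2+4\big(1+\tfrac\pi2\big)(\mathbb Em)^2\le18(\mathbb E\bar h)^2 .
$$

Now let $\vartheta$ be the minimum of $\operatorname{tr}W$ subject to $W\succeq S$ for all $S$ in a nonempty finite subset of $\mathcal S$. By compactness, it suffices to bound $\vartheta$ uniformly over these subsets. The dual variables of this strictly feasible program are positive semidefinite matrices that sum to $I$. Splitting them into rank-one terms gives unit vectors $u_i$, matrices $S_i\in\mathcal S$, and probabilities $\alpha_i$ with
$$
\sum_i\alpha_iu_iu_i^\top=\frac Id,\qquad \sum_i\alpha_iu_i^\top S_iu_i=\frac\vartheta d .
$$
Put $\tau^2=\ln d$, $\varphi_i=e^{-\tau^2/2}\cosh(\tau u_i^\top g)$, and $\varphi=\sum_i\alpha_i\varphi_i$. Gaussian integration gives
$$
\mathbb E\,\varphi_igg^\top=I+\tau^2u_iu_i^\top,\qquad
\mathbb E\,\varphi_i\varphi_j=\cosh(\tau^2u_i^\top u_j)\le1+d\,(u_i^\top u_j)^2 .
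$$
Since $\sum_{i,j}\alpha_i\alpha_j(u_i^\top u_j)^2=1/d$, we have $\mathbb E\varphi^2\le2$. Consequently,
$$
\frac{\tau^2\vartheta}d=\sum_i\alpha_i\big(\mathbb E\,\varphi_ig^\top S_ig-\operatorname{tr}S_i\big)\le\mathbb E\varphi\bar h+\mathbb E\bar h\le7\,\mathbb E\bar h .\qquad∎
$$

**Remark 7.** The same bound holds for the classical frequency-domain test. Let $\Pi$ be a bounded quadratic form on $\ell_2\times\ell_2$ that is concave in $p$, is nonnegative for all sequences in $Kr\mathcal D$, and satisfies $\Pi(G_{qp}p,p)\le-\varepsilon\|p\|^2$. Then static multipliers certify $r$.

Otherwise Step 1 applies. As $A$ is Schur stable, the covariances there stay bounded and $Z_{pp}\ne0$. Let $(\tilde q,\tilde p)$ be the trajectory truncated at time $T$. Step 3 gives $\mathbb E\,\Pi(\tilde q,\tilde p)\ge0$. The difference $\tilde q-G_{qp}\tilde p$ consists of two free responses and has bounded expected energy. Hence $\mathbb E\,\Pi(\tilde q,\tilde p)\le-\varepsilon T\operatorname{tr}Z_{pp}+O(\sqrt T)$, a contradiction for large $T$.

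## 4. $\rho$-hard IQCs for arbitrarily fast parameters

For a scalar parameter, a static multiplier amounts to the estimate $2|qy|\le q^2+y^2$, where $y$ is the signal that multiplies $p$. If $(q,y)$ rotates slowly, the left side averages only $2/\pi$ times the right side. The next theorem turns this observation into an IQC by penalizing the deviation from a rotation. Thus the filter exploits regularity of the signal $q$, and none is required of $\Delta_k$.

**Theorem 8.** *Let $U\in\mathbb R^{n_\xi\times n_\xi}$ be orthogonal, let $B_0,C_0^\top\in\mathbb R^{n_\xi\times n}$, and put $F(\xi)=2h(B_0^\top\xi,C_0\xi)$. Suppose that $V$ is positively homogeneous of degree two and that, for some $c,L\ge0$ and all $\xi,\xi'$,*
$$
F(\xi)\le c|\xi|^2+V(U\xi)-V(\xi),\qquad |V(\xi)-V(\xi')|\le L|\xi-\xi'|(|\xi|+|\xi'|).\tag{8}
$$
*Let $(\xi_k)$ be the output of a stable filter driven by $q$ such that $C_0\xi_k=q_k$. Put $\xi_{-1}=0$ and $u_k=\xi_k-\sqrt\rho\,U\xi_{k-1}$. Then, for all $\eta,r>0$ and $\rho\in(0,1)$,*
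$$
\sum_{k=0}^t\rho^{t-k}\Big[c|\xi_k|^2+\frac\eta2\big(|\xi_k|^2+\rho|\xi_{k-1}|^2\big)+\frac{L^2}\eta|u_k|^2-\frac2r\xi_k^\top B_0p_k\Big]+L|\xi_t|^2\ge0\tag{9}
$$
*is a concave $\rho$-hard IQC on $r\mathcal D$. It satisfies condition (a) of Lemma 3.*

*Proof.* We have $\frac2r\xi_k^\top B_0p_k\le F(\xi_k)$. By (8), homogeneity, and an index shift,
$$
\sum_{k=0}^t\rho^{t-k}\big(F(\xi_k)-c|\xi_k|^2\big)\le V(U\xi_t)+\sum_{k=0}^t\rho^{t-k}\big(V(\sqrt\rho\,U\xi_{k-1})-V(\xi_k)\big).
$$
Here $V(U\xi_t)\le L|\xi_t|^2$, and each difference on the right is at most
$$
L|u_k|\big(|\xi_k|+\sqrt\rho\,|\xi_{k-1}|\big)\le\frac\eta2\big(|\xi_k|^2+\rho|\xi_{k-1}|^2\big)+\frac{L^2}\eta|u_k|^2 .
$$
This proves (9), which is affine and hence concave in $p$. For $\rho=1$, the left side of the last display is at least $L(|\xi_{k-1}|^2-|\xi_k|^2)$. This gives (a). ∎

The function $V$ does not appear in (9). Only the constants $c$ and $L$ are needed, and we provide two choices.

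**Theorem 9.** *Condition (8) can be satisfied in the following cases.*

*(i) Let $\mathcal D=[-1,1]$, $\xi=(q,y)\in\mathbb R^2$, $C_0=e_1^\top$, $B_0=e_2$, and let $U$ be the rotation by $\omega\in(0,\pi/2)$. Then one can take*
$$c=\frac{2\omega}{\pi\sin\omega},\qquad L=\frac1{\pi\sin\omega}.$$

*(ii) For arbitrary data and any integer $N\ge1$, one can take*
$$c=c_N:=\max_{|\xi|=1}\frac1N\sum_{j=0}^{N-1}F(U^j\xi),\qquad L=N\max_{\Delta\in\mathcal D}\|B_0\Delta C_0\|.$$

*Proof.* (i) If $\xi$ has polar angle $\theta$, then $F(\xi)=|\xi|^2|\sin2\theta|$. Define
$$
f(\theta)=\int_0^\theta\Big(|\sin2\alpha|-\frac2\pi\Big)d\alpha,\qquad V(\xi)=\frac{|\xi|^2f(\theta-\omega/2)}{\sin\omega}.
$$
The function $f$ is continuously differentiable and has period $\pi/2$. The first inequality in (8) follows from
$$\int_{\theta-\omega/2}^{\theta+\omega/2}|\sin2\alpha|\,d\alpha\ge\Big|\int_{\theta-\omega/2}^{\theta+\omega/2}\sin2\alpha\,d\alpha\Big|=|\sin2\theta|\sin\omega.$$

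On $[0,\pi/2]$ we have $f=\sin^2\theta-2\theta/\pi$ and $(4f^2+f'^2)'=2f'\cdot(2-8\theta/\pi)$. The two zeros of $f'$ are local minima of $4f^2+f'^2$. Evaluating at $0$, $\pi/4$, and $\pi/2$ therefore gives $4f^2+f'^2\le(2/\pi)^2$. Hence $|\nabla V(\xi)|\le2L|\xi|$. Integration along the segment from $\xi$ to $\xi'$ gives the second inequality.

(ii) Take $V(\xi)=\sum_{j=0}^{N-1}\frac jNF(U^{j}\xi)-\frac{N-1}N\sum_{j=0}^{N-1}F(U^j\xi)$, that is,
$$V(\xi)=-\sum_{j=0}^{N-1}\frac{N-1-j}{N}F(U^j\xi).$$
Then $V(U\xi)-V(\xi)=F(\xi)-\frac1N\sum_{j=0}^{N-1}F(U^j\xi)$. The function $F$ satisfies the second inequality in (8) with constant $2\max_\Delta\|B_0\Delta C_0\|$, and the weights sum to at most $N/2$. ∎

**Remark 10.** In case (i), $y$ may be any stable filtering of $q$, and the search over this filter is convex. Fix $\omega,\eta,\rho$, multiply (9) by $\alpha>0$, and expand $\alpha y$ in fixed basis filters with coefficient vector $\theta$. The term containing $p$ is linear in $\theta$. The remaining terms of each summand have the matrix $T^\top T/\alpha$, with $T$ linear in $(\alpha,\theta)$. This matrix may be replaced by any $M_0$ satisfying
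$$\begin{bmatrix}M_0&T^\top\\T&\alpha I\end{bmatrix}\succeq0,$$
and the terminal cost is treated in the same way. These LMIs can be added to (3), one set per independent parameter, together with static multipliers. They require no enumeration of vertices or switching sequences.

The improvement is not confined to special plants.

**Theorem 11.** *Let $\mathcal D=[-1,1]$. Suppose that $|G_{qp}(e^{i\omega})|$ attains its maximum over $[0,\pi]$ only at $\omega_0$, that $\omega_0\ne\pi/2$, and that $G_{qp}(e^{i\omega_0})$ is not real. Then $r_{\rm short}>r_{\rm stat}$.*

*Proof.* Put $r_0=r_{\rm stat}=1/\|G_{qp}\|_\infty$ and $\phi=\arg G_{qp}(e^{i\omega_0})$. The assumptions imply $\sin\phi\ne0$ and $\omega_0\in(0,\pi)$. Let $U$ be the rotation by $\omega_0$, and take
$$
\xi_k=\Big(q_k,\ \frac{q_{k-1}-q_k\cos\omega_0}{\sin\omega_0}\Big),\qquad C_0=e_1^\top,\qquad B_0=(\cos\phi,\sin\phi)^\top .
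$$
For $|\alpha|,|\alpha'|\le1$ we have $2|\alpha\alpha'|\le\alpha^2+\alpha'^2-(\alpha^2-\alpha'^2)^2/4$. At the unit vector with angle $\theta$, this gives
$$
F=2|\cos\theta\cos(\theta-\phi)|\le1+\cos\phi\cos(2\theta-\phi)-\tfrac14\sin^2\phi\,\sin^2(2\theta-\phi).
$$
Along the angles $\theta+j\omega_0$, the averages of the middle term tend to zero uniformly in $\theta$. Two consecutive values of $\sin^2(2\theta-\phi)$ sum to at least $1-|\cos2\omega_0|>0$. Hence $c_N<1$ for large $N$. Use Theorem 9(ii) with such an $N$, and choose $\eta<1-c_N$.

At $\rho=1$ and $r=r_0$, the infinite sum in (9) along $G$ is a quadratic form in $p$ with a continuous frequency symbol $\pi_1$. Consider the steady state $q_k=\cos\omega_0k$. There $\xi_k=(\cos\omega_0k,\sin\omega_0k)$, $u_k=0$, and $p_k=r_0B_0^\top\xi_k$. The summand has time average $c_N+\eta-1<0$, so $\pi_1(\omega_0)<0$.

The static multiplier $r_0^2q^2-p^2$ has symbol $\pi_0=r_0^2|G_{qp}|^2-1$. It vanishes at $\omega_0$ and is negative elsewhere on $[0,\pi]$. Thus $\pi_1+\lambda\pi_0<0$ on $[0,\pi]$ for large $\lambda$. This persists for $r$ slightly above $r_0$, and Lemma 3 applies. ∎

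**Remark 12.** If $G_{qp}(e^{i\omega_0})$ is real or $\omega_0=\pi/2$, the circle criterion is exact. In both cases the steady state $q_k=\cos(\omega_0k+\phi/2)$, $p_k=r_0\cos(\omega_0k-\phi/2)$ satisfies $|p_k|=r_0|q_k|$. In the real case any other phase may be used as well, so that $q\neq0$. An admissible parameter sequence of radius $r_0$ therefore sustains a non-decaying trajectory.

## 5. Comparison with pointwise IQCs

We now show that the construction attains the bounds of Section 3, exactly in the first case and up to constants in the others.

**Theorem 13.** *Fix $\nu\ge0$. The supremum of $r_{\rm short}/r_{\rm pw}^\nu$ over the plants (1) with finite $r_{\rm pw}^\nu$ is*

*(i) equal to $\pi/2$ for $\mathcal D_{\rm box}$ and $\mathcal D_{\rm ball}$, for every $n$;*

*(ii) between $\sqrt n/5$ and $\pi\sqrt{n/2}$ for $\mathcal D_{\rm rep}$, for even $n$;*

*(iii) between $n/(11\lceil\ln n\rceil)$ and $14n/\ln(2n)$ for $\mathcal D_{\rm cross}$, for even $n$.*

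*The same statements hold for $r_{\rm cc}/r_{\rm stat}$. In (i), plants of order two suffice.*

*Proof.* Since $r_{\rm short}/r_{\rm pw}^\nu\le r_{\rm cc}/r_{\rm stat}$, Theorems 5 and 6 give all upper bounds. For the lower bounds we use plants which, for $w=0$, have the form
$$
x_{k+1}=aU(x_k+\beta B_0p_k),\qquad q_k=C_0x_k,\qquad a=(1+\beta)^{-1/2},\tag{10}
$$
with $\|B_0\|,\|C_0\|\le1$. We take $U=e^{\omega J}$ with $J$ skew-symmetric, $\omega=2\pi/N$, and $\beta=\zeta\omega$. We first fix a small $\zeta\in(0,1)$ and then let $N\to\infty$.

In (ii) and (iii), $C_0$ will be orthogonal, and we use the filter $\xi_k=C_0^\top q_k$. In (i) we begin with $n=1$ and take
$$
J=J_0:=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\quad B_0=e_2,\quad C_0=e_1^\top,\quad
\xi_k=\Big(q_k,\ \frac{aq_{k-1}-q_k\cos\omega}{\sin\omega}\Big).
$$
In every case $\xi=x$ along trajectories of (10) from rest. In (i) this follows from $e_1^\top U^\top x_{k+1}=aq_k$.

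*Step 1: the radius certified by (9).* Let $p\in\ell_2$ and $x_0=0$. Taking squared norms in (10) and summing gives
$$\|x\|^2=2\langle x,B_0p\rangle+\beta\|B_0p\|^2.$$
For $\rho=1$, this identity and $a\beta\ge2(1-a)$ yield
$$
\|u\|^2=2(1-a)\|x\|^2-2a\beta\langle x,B_0p\rangle\le\beta^2\|p\|^2 .
$$
Add the static multiplier $\lambda(r^2|q|^2-|p|^2)$ to (9). It is valid because all four sets lie in $\mathcal D_{\rm ball}$. The sum in Lemma 3(b) is then at most
$$
\Big(c+\eta-\frac1r+\lambda r^2\Big)\|x\|^2+\Big(\frac{L^2\beta^2}\eta+\frac\beta r-\lambda\Big)\|p\|^2 .
$$
Choose $\eta=L\beta r$, and $\lambda$ slightly above $(L+1)\beta/r$. Lemma 3 shows that $r$ is certified if
$$
cr+(2L+1)\beta r^2<1.\tag{11}
$$
With Theorem 9(ii), we have $L\beta\le2\pi\zeta$. As $N\to\infty$,
$$
c_N\to\bar c:=\max_{|\xi|=1}\frac1{2\pi}\int_0^{2\pi}F(e^{\theta J}\xi)\,d\theta .
$$
Hence every $r<1/\bar c$ satisfies $r\le r_{\rm short}$ for small $\zeta$ and all large $N$.

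*Step 2: a pointwise IQC sees at most $\nu$ past parameters.* Consider any filter $\psi_+=A_\Psi\psi+B_\Psi^qq+B_\Psi^pp$ of order at most $\nu$, and put $B_\Delta=B_\Psi^q+B_\Psi^p\Delta$. For a finite word $\sigma$ with letters in $r\mathcal D$, let $R_\sigma$ be the subspace of filter states reached from zero under this parameter sequence, with $q$ free. Then
$$R_\Delta=\operatorname{im}B_\Delta,\qquad R_{\sigma\tau}=A_\Psi^{|\tau|}R_\sigma+R_\tau.$$
Let $E$ be the span of all $R_\sigma$. It is invariant under $A_\Psi$, and $A_\Psi$ is invertible on $E_1=A_\Psi^\nu E$.

We use a maximal-dimension argument familiar from switched controllability (cf. Ge et al., 2001). Put $S_\sigma=A_\Psi^\nu R_\sigma\subseteq E_1$, and choose $\sigma_0$ to maximize $\dim S_\sigma$. Maximality gives $S_{\sigma_0\tau}=A_\Psi^{|\tau|}S_{\sigma_0}$ for all $\tau$. Therefore $S_{\sigma_0}$ contains $(A_\Psi|_{E_1})^{-j}A_\Psi^\nu\operatorname{im}B_\Delta$ for all $j\ge1$ and all $\Delta$. By the Cayley–Hamilton theorem, these spaces span $E_1$. Thus $S_{\sigma_0\tau}=E_1$ for all $\tau$, and
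$$
R_{\sigma_0\tau\tau'}=E_1+R_{\tau'}\qquad\text{whenever }|\tau'|=\nu.\tag{12}
$$

*Step 3: the radius certified by pointwise IQCs.* Fix $\zeta$ and $r$. Suppose that pointwise IQCs of order at most $\nu$ certify $r$ for infinitely many $N$. The filters may depend on $N$. For each such $N$, put
$$V_\sigma(x)=\inf\{\chi^\top P\chi:\ \chi=(\psi,x),\ \psi\in R_\sigma\}.$$
For $\psi\in R_\sigma$, $w=0$, and $p=\Delta C_0x$ with $\Delta\in r\mathcal D$, both multiplier terms in (3) are nonnegative. By (3b), $V_\sigma$ is a positive definite quadratic form. By (3a), $V_{\sigma\Delta}(A_\Delta x)\le V_\sigma(x)$, where
$$
A_\Delta=aU(I+\beta B_0\Delta C_0)=I+\omega\Lambda_\Delta+O(\omega^2),\qquad
\Lambda_\Delta=J-\tfrac\zeta2I+\zeta B_0\Delta C_0 .
$$
Let $P_\Delta$ be the matrix of $V_\sigma$ when $\sigma$ is $\sigma_0$ followed by $\nu$ copies of $\Delta$. By (12), for all $\Delta,\Delta'\in r\mathcal D$,
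$$
A_\Delta^\top P_\Delta A_\Delta\preceq P_\Delta,\qquad (A_\Delta^\nu)^\top P_\Delta A_\Delta^\nu\preceq P_{\Delta'} .
$$
Scale these matrices so that $\operatorname{tr}P_0=1$, and pass to a subsequence with $P_0\to P_*$. Since $\nu$ is fixed, $A_\Delta^\nu\to I$. The second inequality, used in both directions, gives $P_\Delta\to P_*$ for every $\Delta$. Dividing the first inequality by $\omega$ and taking the limit gives
$$
\Lambda_\Delta^\top P_*+P_*\Lambda_\Delta\preceq0\quad\forall\Delta\in r\mathcal D,\qquad P_*\succeq0,\quad\operatorname{tr}P_*=1.\tag{13}
$$

*Step 4: case (i).* Here $\bar c=2/\pi$. Denote the entries of $P_*$ by $P_{ij}$, and put $m=P_{22}-P_{11}-\zeta P_{12}$. For $\Delta=\delta$, the matrix in (13) has off-diagonal entry $m+\zeta\delta P_{22}$ and trace $-\zeta+2\zeta\delta P_{12}$. Negative semidefiniteness implies
$$2|m+\zeta\delta P_{22}|\le\zeta-2\zeta\delta P_{12}.$$
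Adding the cases $\delta=\pm r$ gives $|m|\le\zeta/2$ and $rP_{22}\le1/2$. Since $|P_{12}|\le1/2$, the first bound implies $P_{22}\ge(1-\zeta)/2$. Hence $r\le1/(1-\zeta)$, and so $\limsup_{N\to\infty}r_{\rm pw}^\nu\le1/(1-\zeta)$. Together with Step 1 and $\zeta\to0$, this proves (i) for $n=1$.

For $n>1$, let this plant use only the first channel $(q^1,p^1)$, and set its other outputs $q'$ to zero. Step 3 and the estimate above are unchanged. On both uncertainty sets, $|p^1|\le r(|q^1|+|q'|)$. The scalar IQC (9) therefore stays valid if we add $\eta'|\xi_k|^2+|q'_k|^2/\eta'$ to each summand. Along the plant, this only raises $c$ by $\eta'$, which can be arbitrarily small.

*Step 5: cases (ii) and (iii).* Let $H$ be the Hartley matrix,
$$H_{ij}=n^{-1/2}\big(\cos(2\pi ij/n)+\sin(2\pi ij/n)\big).$$
It is symmetric and orthogonal, and $|H_{ij}|\le\sqrt{2/n}$. We use the following data:

- In (ii), take $B_0=H$, $C_0=I$, $\Delta_\pm=\pm I$, and $Z_\pm=(I\pm H)/2$.
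- In (iii), take $B_0=C_0=H$, $\Delta_j=e_je_j^\top$, and $Z_j=H\Delta_jH$.

In both cases $Z_j\succeq0$ and $\sum_jZ_j=\sum_jB_0\Delta_jC_0Z_j=I$. Pair (13) at $r\Delta_j$ with $Z_j$ and sum over $j$. This gives $\zeta(2r-1)\le0$, so $\limsup_{N\to\infty}r_{\rm pw}^\nu\le1/2$. By Step 1, the supremum in the theorem is at least $2/\bar c$.

It remains to choose $J$. Put $\ell=\lceil\ln n\rceil$ and $b=4\ell+1$, and take
$$J=\operatorname{diag}(bJ_0,\,b^2J_0,\dots,b^{n/2}J_0).$$
No nontrivial integer combination of the frequencies $b^i$ with coefficients of modulus at most $4\ell$ vanishes. Hence polynomials in $e^{\theta J}\xi$ of degree at most $4\ell$ have the same mean as if the planar components $\xi^i$ had independent uniform phases. Let $|\xi|=1$.

In (ii), $F(\xi)=2|\xi^\top H\xi|$. The $2\times2$ blocks $H^{ij}$ of $H$ satisfy $\|H^{ij}\|_F^2\le8/n$. The diagonal blocks therefore contribute at most $\sqrt{8/n}$ to $|\xi^\top H\xi|$. The terms $2(\xi^i)^\top H^{ij}\xi^j$ with $i<j$ are uncorrelated, and their sum has second moment
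$$\sum_{i<j}\|H^{ij}\|_F^2|\xi^i|^2|\xi^j|^2\le4/n.$$
Thus $\bar c\le2(\sqrt8+2)/\sqrt n<10/\sqrt n$.

In (iii), $F(\xi)=2\max_j(H\xi)_j^2$. Under independent phases, each $(H\xi)_j$ is a sum of independent symmetric variables whose squared amplitudes add up to at most $4/n$. By Khintchine's inequality, its moment of order $2\ell$ is at most $(2\ell-1)!!\,(4/n)^\ell\le(4\ell/n)^\ell$. Thus
$$\bar c\le2n^{1/\ell}\cdot\frac{4\ell}n\le\frac{8e\ell}n<\frac{22\ell}n.$$
The two estimates of $\bar c$ give the stated lower bounds. ∎

## 6. Example

**Example 14.** Take the scalar plant (10) with $\omega=\pi/6$ and $\beta=a^{-2}-1$. It is an oscillator with pole modulus $a$ and time-varying stiffness:
$$
q_{k+1}-2a\cos\omega\;q_k+a^2q_{k-1}=-a\beta\sin\omega\;p_k .
$$
The disturbance may enter through any $B_w$ and $D_w$. At frequency $\theta$, the characteristic polynomial has squared modulus
$$\big(2a\cos\theta-(1+a^2)\cos\omega\big)^2+(1-a^2)^2\sin^2\omega.$$
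For the values of $a$ in Table 2, the first term vanishes at some $\theta$. Hence $\|G_{qp}\|_\infty=1/a$ and $r_{\rm stat}=a$.

Theorem 9(i) gives $c=2/3$ and $L=2/\pi$, so (11) becomes
$$\tfrac23r+\big(1+\tfrac4\pi\big)\beta r^2<1.$$
Table 2 lists radii that satisfy this inequality. No numerical optimization is involved.

| $a$ | $r_{\rm stat}$ | Certified using (9) | Upper bound on $r_{\rm cc}$ |
|---|---|---|---|
| 0.95 | 0.95 | 1.07 | 1.50 |
| 0.99 | 0.99 | 1.37 | 1.56 |
| 0.999 | 0.999 | 1.48 | 1.57 |

*Table 2. Uncertainty radii for the oscillator.*

For $a=0.99$ and $0.99\le r\le1.37$, the LMIs (3) are infeasible with static multipliers. With the new IQC they return a finite peak-to-peak bound.

## 7. Conclusion and outlook

Dynamic $\rho$-hard IQCs are useful even when the parameters have no rate bound. Among concave IQCs, the largest gain in certified radius is $\pi/2$ for independent parameters, of order $\sqrt n$ for a repeated parameter, and of order $n/\log n$ for the worst symmetric polytope. A two-sample filter achieves these gains against pointwise IQCs of any fixed order, on plants that depend on that order.

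These results concern the radii at which a finite gain bound exists. We have not determined how far the value of $\gamma$ can be reduced when both tests are feasible, nor the exact constants in the last two rows of Table 1.
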